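# The deterministic cost of unknown operator norms in the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-adaptive algorithms for the split feasibility problem with $N$ output sets avoid operator norms, and selection rules are meant to avoid working with all $N$ operators at every step. We determine how far these two aims are compatible for deterministic algorithms in Hilbert spaces. The cost is the number of products with a single operator or its adjoint. Suppose that a solution lies within distance $R$ of the starting point and that a root-sum-square residual $\varepsilon$ is required. Let $a_1\ge\dots\ge a_N$ be the operator norms multiplied by $R/\varepsilon$, put $W=\max_k k^{3/2}a_k$, and let $h>0$ solve $\sum_k\min\{a_k^2,h^2\}=h^3$. Up to an additive term $N$ and logarithmic factors in $N$, the worst-case cost is $W$ when the norms are known and $W+Nh$ when they are not. In the same sense, not knowing the norms can increase the cost by the factor $N^{2/5}$, and never by more. The upper bound is attained by a self-adaptive algorithm that learns how often each operator must be applied. It can be run with projections onto half-spaces and pairs of half-spaces, at an arbitrarily small tolerance in the constraints. A restarted version converges strongly to the solution of a strongly monotone Lipschitz variational inequality over the solution set. With exact projections, the bounds extend to inconsistent problems and to sums of smooth convex functions.

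**Keywords** Split feasibility problem · Multiple output sets · Self-adaptive algorithm · Selection technique · Oracle complexity · Strong convergence

**Mathematics Subject Classification** 47J25 · 65K05 · 68Q25 · 90C25

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $C\subset H$ and $Q_i\subset H_i$ be nonempty closed convex sets, and let $A_i:H\to H_i$ be bounded linear operators. The split feasibility problem with multiple output sets (SFPMOS) of Reich, Truong and Mai [15] asks for a point

$$x^*\in\Gamma:=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1}$$

The case $N=1$ is the split feasibility problem of Censor and Elfving [6]. Byrne's CQ algorithm [3] solves it using exact projections and a step size that depends on the operator norm. Yang [20] replaced the sets by half-spaces, and López et al. [11] found a step size that requires no norm. Taddele et al. [16] carried both ideas over to (1).

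When $N$ is large, it is expensive to process every output set at every step. Building on the selection technique of Yao, Postolache and Zhu [21], Tong, Ling and Shi [17] therefore update with one output set at a time. With half-spaces $Q_i^n\supset Q_i$ and a self-adaptive step size $\tau_n$, their step for the output sets is

$$\begin{cases} i_n\in\arg\max_i\|(I-P_{Q_i^n})A_ix_n\|,\\ y_n=x_n-\tau_nA_{i_n}^*(I-P_{Q_{i_n}^n})A_{i_n}x_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases}\tag{2}$$

They prove strong convergence. For a strongly monotone Lipschitz operator $F$, they also treat the problem

$$\text{find }x^*\in\Gamma\text{ such that }\langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in\Gamma.\tag{3}$$

However, finding $i_n$ in (2) still takes all $N$ products $A_ix_n$. To save products, an algorithm should leave the operators of small norm alone for long periods, and a self-adaptive algorithm is not told which operators these are. This raises two questions. How much work can selection save? Can the saving be had without knowing the norms?

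We count *evaluations*, that is, single products $A_ix$ or $A_i^*y$. An *$\varepsilon$-solution* is a point $x\in C$ with

$$\operatorname{res}(x):=\Big(\sum_{i=1}^N\operatorname{dist}^2(A_ix,Q_i)\Big)^{1/2}\le\varepsilon .$$

Suppose that $\Gamma$ contains a point within distance $R$ of the starting point, and let $a_1\ge\dots\ge a_N$ be the numbers $\|A_i\|R/\varepsilon$ in decreasing order.

For $N=1$ the optimal cost has order $a_1$ [13, 14], and backtracking [2, 12] removes the need for the norm at little expense. For general $N$, the accelerated gradient method applied to $\operatorname{res}^2$ costs $O(N+N(\sum_ka_k^2)^{1/2})$. The construction of Woodworth and Srebro [18] shows that no deterministic method does better when all the $a_k$ are equal. For unequal but *known* constants, gradient sliding [10] evaluates two terms at different rates, and the multi-timescale primal–dual method of Zhang and Jaillet [22] does so for many blocks at prescribed rates. Carmon and Hinder [4] studied the price of unknown parameters in stochastic optimization. We know of no earlier result on the cost of (1) when the norms are both unequal and unknown.

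Our results are expressed through two numbers, $W$ and $h$:

$$W=\max_{1\le k\le N}k^{3/2}a_k,\qquad \sum_{k=1}^N\min\{a_k^2,h^2\}=h^3 .$$

1. We give a deterministic algorithm that uses no norms and finds an $\varepsilon$-solution with $O((N+W+Nh)\log^{3/2}(2N))$ evaluations (Theorem 7). With half-space relaxations the same count holds, for sets enlarged by any positive tolerance.

2. A restarted version converges strongly to the solution of (3). It needs neither $R$ nor $\varepsilon$ and loses one more logarithm (Theorem 8).

3. Every deterministic algorithm needs at least $\max\{W,Nh\}/8-N$ evaluations in the worst case, even if it is given the list of norm bounds and only lacks their assignment to the operators. Given the assignment, the optimal cost is $W$, up to logarithms and an additive $N$ (Theorem 10). In this sense the largest ratio of the two costs is $N^{2/5}$ (Corollary 11).

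4. With exact projections, the bounds extend to inconsistent problems and to arbitrary sums of smooth convex functions (Theorem 12). If only values and gradients of the summands at points of $C$ are available, a gap of order $N^{2/5}$, up to logarithms, remains even for randomized self-adaptive algorithms (Proposition 13).

Section 2 fixes the model and collects the tools. Section 3 contains the algorithms and the lower bounds, and Section 4 evaluates the bounds on examples.

## 2 Preliminaries

We write $C=\{c\le0\}$ and $Q_i=\{q_i\le0\}$, where $c$ and $q_i$ are real-valued convex functions whose subdifferentials are nonempty and bounded on bounded sets. Such functions are weakly lower semicontinuous. Every nonempty closed convex set has such a description through its distance function. For $\eta\ge0$, let $Q_i^\eta=\{q_i\le\eta\}$, and let $\operatorname{res}_\eta$ be the residual with $Q_i^\eta$ in place of $Q_i$. Except in Theorem 12, we assume $\Gamma\ne\emptyset$. Throughout,

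$$J=\lfloor\log_2N\rfloor+1,\qquad\text{so that }N2^{-J}<1 .$$

**Lemma 1** [19] *Let $F:H\to H$ be $\Lambda$-Lipschitz and $\kappa$-strongly monotone, and let $0<\gamma<2\kappa/\Lambda^2$. Then $I-\gamma F$ is Lipschitz with constant $\rho=\sqrt{1-\gamma(2\kappa-\gamma\Lambda^2)}<1$, and (3) has exactly one solution.*

**Definition 2** Let $Q=\{q\le0\}$ be one of the above sets and let $\eta\ge0$. A point $w$ is an *$\eta$-projection* of $p$ onto $Q$ if

$$q(w)\le\eta\quad\text{and}\quad\langle p-w,y-w\rangle\le0\ \text{ for all }y\in Q.\tag{4}$$

For $\eta=0$ this characterizes the metric projection [1]. For $\eta>0$, Haugazeau's construction [8] produces such a point by explicit steps.

**Lemma 3** *For $\eta>0$, an $\eta$-projection can be computed by finitely many projections onto intersections of two half-spaces.*

*Proof* Put $w_0=p$. While $q(w_s)>\eta$, take $\xi_s\in\partial q(w_s)$ and let $w_{s+1}$ be the projection of $p$ onto

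$$\{y:\langle p-w_s,y-w_s\rangle\le0\}\cap\{y:q(w_s)+\langle\xi_s,y-w_s\rangle\le0\}.$$

By induction, both sets contain $Q$. Hence $\|w_s-p\|\le\operatorname{dist}(p,Q)$, and $\|\xi_s\|\le M$ for some $M$. Membership in the first set and then in the second gives

$$\|w_{s+1}-p\|^2-\|w_s-p\|^2\ge\|w_{s+1}-w_s\|^2\ge\eta^2/M^2 .$$

So the process stops, and its last point satisfies (4). □

**Definition 4** A *profile* is a vector $a=(a_1,\dots,a_N)$ with $a_1\ge\dots\ge a_N\ge0$. We put $W(a)=\max_kk^{3/2}a_k$. For $a\neq0$, we let $h(a)$ be the unique positive root of

$$\sum_{k=1}^N\min\{1,a_k^2/h^2\}=h,\tag{5}$$

and we set $h(0)=0$.

The root exists and is unique because the left side of (5) is positive, continuous and nonincreasing in $h$.

**Lemma 5** *The functions $W$ and $h$ are nondecreasing in $a$. Moreover, $h(a)\le N$, $h(ta)\le t\,h(a)$ for $t\ge1$, and $h(a)\le2W(a)^{2/5}$.*

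*Proof* All but the last assertion follow directly from the definitions. For the last one, $a_k\le Wk^{-3/2}$ gives

$$h^3=\sum_k\min\{a_k^2,h^2\}\le\int_0^\infty\min\{W^2s^{-3},h^2\}\,ds=\tfrac32h^{4/3}W^{2/3}.\qquad\square$$

**Definition 6** Fix a profile $L$ and numbers $R,\varepsilon>0$. Let $\mathcal P$ be the class of problems (1) with $\operatorname{dist}(0,\Gamma)\le R$ and $\|A_i\|\le L_i$ for all $i$. Let $\mathcal P^*$ be the class of problems that belong to $\mathcal P$ after some renumbering of the outputs.

A *deterministic algorithm* knows $L$, $R$, $\varepsilon$, the spaces and the sets. It chooses each evaluation, and finally its output, as an arbitrary function of the earlier answers. We denote by $K$ the least number of evaluations with which such an algorithm can find an $\varepsilon$-solution of every problem in $\mathcal P$. We define $K^*$ in the same way for $\mathcal P^*$.

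Thus $K$ is the cost with known norms. A lower bound on $K^*$ applies in particular to every deterministic algorithm that is told nothing about the norms.

## 3 Results

### 3.1 A self-adaptive algorithm for solving SFPMOS

The algorithm distributes the outputs over levels $S_0,\dots,S_{J-1}$. Level $j$ holds at most $N2^{-j}$ outputs and is visited $2^j$ times as often as level $0$, so all levels have the same budget. Each level performs a linearized primal–dual step (compare [7]) and has its own proximal centre $p_j$. The use of one proximal term for each time scale follows [22].

The new ingredient is the selection rule (B4). All outputs start at level $0$, and an output moves to a faster level only when it contributes substantially to a failed step.

---

**Algorithm 1** Self-adaptive relaxed algorithm with selection of rates

**Input.** A starting point $x^0\in H$, an anchor $u\in H$, and numbers $\omega\ge0$, $\delta>0$, $\eta\ge0$.

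**Step 0.** Set $T=1$.

**Step 1.** Begin a *trial*. Set $\lambda=\delta^2T^2/J$, $\mu=\omega\delta^2T$ and $b=0$. Set $S_0=\{1,\dots,N\}$, $S_1=\dots=S_J=\emptyset$, $p_0=\dots=p_{J-1}=x^0$, and $r_i=0\in H_i$ for all $i$.

**Step 2.** Call Block$(0)$ $T$ times in succession. If the trial is abandoned, double $T$ and go to Step 1. Otherwise output the mean $\bar x$ of the $T$ returned points.

**Block$(J)$** returns an $\eta$-projection onto $C$ of

$$\frac{\mu u+\sum_{l<J}(\lambda2^lp_l-g_l)}{\mu+\sum_{l<J}\lambda2^l}.$$

**Block$(j)$**, for $0\le j<J$, repeats the following *attempt* until it returns.

**(B1)** Save all $p_l$ and $r_i$. For $i\in S_j$, let $w_i$ be an $\eta$-projection of $A_ip_j+2^jr_i$ onto $Q_i$. Set

$$\hat r_i=r_i+2^{-j}(A_ip_j-w_i),\qquad g_j=\sum_{i\in S_j}A_i^*\hat r_i .$$

**(B2)** Call Block$(j+1)$ twice. Let $z$ be the mean of the two returned points and put $d=z-p_j$.

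**(B3)** If

$$\sum_{i\in S_j}\|A_id\|^2\le\lambda4^j\|d\|^2,\tag{6}$$

set $r_i=\hat r_i+2^{-j}A_id$ for $i\in S_j$, set $p_j=z$, and return $z$.

**(B4)** Otherwise *reject* the attempt. Move from $S_j$ to $S_{j+1}$ every $i$ with

$$\|A_id\|^2>\frac{\lambda8^j}{2N}\|d\|^2,\tag{7}$$

and add $2^{-j}$ to $b$. If $b>T$ or $|S_{j+1}|>N2^{-j-1}$, abandon the trial. If not, restore the saved $p_l$ and $r_i$, keeping the current levels and the current $b$.

---

The variables $p_l,g_l,r_i,S_l,b$ are shared by all calls. As long as a trial runs, $|S_j|\le N2^{-j}$ for all $j$, and in particular $S_J=\emptyset$.

**Theorem 7** *Let $L$ be a profile that bounds the norms $\|A_i\|$ in some order, and put $W=W(L/\delta)$ and $h=h(L/\delta)$. Algorithm 1 stops after at most*

$$96J^{3/2}(N+W+Nh)$$

*evaluations. Its output satisfies $c(\bar x)\le\eta$ and*

$$\delta^{-2}\operatorname{res}_\eta(\bar x)^2+2\omega\langle\bar x-u,\bar x-x^*\rangle\le\|x^0-x^*\|^2\quad\text{for all }x^*\in\Gamma.\tag{8}$$

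*If it is known that $\|A_i\|\le L_i$ for each $i$, a single trial with preassigned levels produces such a point with at most $9J^{3/2}(N+W)$ evaluations.*

*Proof* Fix $x^*\in\Gamma$. We proceed in five steps.

**Step 1. An inequality for one call.** During a call of Block$(j)$, the set $I_j=\bigcup_{l\ge j}S_l$ and the vectors $p_l,g_l$ with $l<j$ do not change. Define

$$V_j=\sum_{i\in I_j}\|r_i\|^2+\lambda\sum_{j\le l<J}\|p_l-x^*\|^2,$$

$$\Psi_j(z)=\Big\langle\mu(z-u)+\sum_{l<j}\big(g_l+\lambda2^l(z-p_l)\big),\,z-x^*\Big\rangle .$$

The function $\Psi_j$ is convex. Suppose that the call returns $z$, and let the superscript $+$ denote values after the call. We claim that

$$V_j^+-V_j+2^{1-j}\Psi_j(z)\le0,\tag{9}$$

$$c(z)\le\eta,\qquad r_i^+-r_i\in2^{-j}(A_iz-Q_i^\eta)\quad(i\in I_j).\tag{10}$$

For $j=J$ we have $V_J=0$ and $I_J=\emptyset$, and both claims follow from (4).

Let $j<J$ and assume the claims for $j+1$. A rejected attempt restores all $p_l$ and $r_i$ and preserves $I_j$, so only the last attempt matters. The set $S_j$ is constant during that attempt. Adding (9) for its two inner calls and using the convexity of $\Psi_{j+1}$, we get

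$$V_{j+1}^+-V_{j+1}+2^{1-j}\Psi_j(z)+2^{1-j}\langle g_j,z-x^*\rangle+2\lambda\langle d,z-x^*\rangle\le0.\tag{11}$$

The last term equals $\lambda(\|z-x^*\|^2-\|p_j-x^*\|^2+\|d\|^2)$.

Let $i\in S_j$. Since $A_ip_j+2^jr_i-w_i=2^j\hat r_i$, property (4) gives $\langle\hat r_i,A_ix^*-w_i\rangle\le0$. Also, $r_i^+-r_i=2^{-j}(A_iz-w_i)$. Therefore

$$\begin{aligned}2^{1-j}\langle A_i^*\hat r_i,z-x^*\rangle&\ge2\langle\hat r_i,r_i^+-r_i\rangle\\&=\|r_i^+\|^2-\|r_i\|^2-\|r_i^+-\hat r_i\|^2+\|r_i-\hat r_i\|^2\\&\ge\|r_i^+\|^2-\|r_i\|^2-4^{-j}\|A_id\|^2 .\end{aligned}$$

Sum over $i\in S_j$ and substitute in (11). By (6), the term $\lambda\|d\|^2$ absorbs $4^{-j}\sum_{i\in S_j}\|A_id\|^2$, and (9) follows.

We have just seen the inclusion in (10) for $i\in S_j$. The rest of (10) follows from the two inner calls and the convexity of $c$ and $Q_i^\eta$.

**Step 2. A completed trial gives (8).** Add (9) for the $T$ calls of Block$(0)$ and use the convexity of $\Psi_0$. This gives

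$$\sum_i\|r_i\|^2+2\mu T\langle\bar x-u,\bar x-x^*\rangle\le\lambda J\|x^0-x^*\|^2 .$$

By (10), $c(\bar x)\le\eta$ and $r_i/T\in A_i\bar x-Q_i^\eta$. Dividing by $\lambda J=\delta^2T^2$ yields (8).

**Step 3. Every trial costs at most $6NJT$ evaluations.** Let $M_j$ be the number of attempts at level $j$. Let $F_j$ be the number of rejections at that level that are followed by a new attempt. Then

$$M_0\le T+F_0,\qquad M_j\le2M_{j-1}+F_j,\qquad\sum_j2^{-j}F_j\le T .$$

Hence $M_j\le2^{j+1}T$. Apart from its inner calls, an attempt at level $j$ uses at most $3|S_j|\le3N2^{-j}$ evaluations. Summing over the $J$ levels proves the bound.

**Step 4. A trial is completed whenever**

$$T\ge T_*:=\max\{1,\ 4\sqrt J\,W/N,\ 2\sqrt J\,h\}.$$

Put $a=L/\delta$. If $a=0$, nothing is ever rejected, so assume $a\neq0$.

By (7), every member $i$ of $S_{j+1}$ has $\|A_i\|^2>\lambda8^j/(2N)$. If $k=|S_{j+1}|$ exceeded $N2^{-j-1}$, we would have

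$$\delta^2W^2\ge k^3L_k^2>\frac{N^3}{8^{j+1}}\cdot\frac{\lambda8^j}{2N}=\frac{\delta^2T^2N^2}{16J}.$$

This contradicts $T\ge T_*$, so no level overflows.

Now consider a rejection at level $j$. Here $d\ne0$. The outputs that are not moved contribute at most

$$N2^{-j}\cdot\frac{\lambda8^j}{2N}\|d\|^2=\tfrac12\lambda4^j\|d\|^2$$

to the left side of (6). The moved outputs therefore satisfy $\sum\|A_i\|^2>\lambda/2$, and hence

$$\sum_{i\text{ moved}}\min\{1,2\|A_i\|^2/\lambda\}\ge1 .$$

An output leaves level $j$ at most once in a trial. So the number of rejections at level $j$ is at most

$$\sum_k\min\{1,2Ja_k^2/T^2\}\le\sum_k\min\{1,a_k^2/h^2\}=h .$$

Consequently $b\le2h\le T$ throughout, and the trial is completed.

The values of $T$ that are tried thus have sum less than $4T_*$. By Step 3, the total cost is at most $24NJT_*\le96J^{3/2}(N+W+Nh)$.

**Step 5. Known norms.** Start with $S_j=\{i:N2^{-j-1}<i\le N2^{-j}\}$ and take $T=\max\{1,\lceil3\sqrt J\,W/N\rceil\}$. Then

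$$\sum_{i\in S_j}L_i^2\le N2^{-j}\,\delta^2W^2\,(2^{j+1}/N)^3\le\lambda4^j,$$

so (6) always holds. Steps 1 and 2 do not depend on the initial levels. The cost is at most $3NJT\le9J^{3/2}(N+W)$. □

### 3.2 An algorithm for variational inequalities over the solution set of SFPMOS

Let $F$, $\gamma$ and $\rho$ be as in Lemma 1, and put $\omega=2/(1-\rho^2)$.

---

**Algorithm 2** Self-adaptive algorithm for (3)

**Step 0.** Choose tolerances $\eta_n\ge0$ with $\eta_n\to0$, and a point $x_0$ with $c(x_0)\le\eta_0$. Put $y_i=A_ix_0-w_i$, where $w_i$ is an $\eta_0$-projection of $A_ix_0$ onto $Q_i$, and let $Y=(\sum_i\|y_i\|^2)^{1/2}$. Set

$$\delta_0=\Big\|\sum_iA_i^*y_i\Big\|\Big/Y\ \text{ if }Y>0,\qquad\delta_0=1\ \text{ if }Y=0 .$$

Set $n=1$.

**Step 1.** Let $x_n$ be the output of Algorithm 1 with starting point $x_{n-1}$, anchor $x_{n-1}-\gamma Fx_{n-1}$, and parameters $\omega$, $\delta_n=2^{-n}\delta_0$ and $\eta_n$.

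**Step 2.** Increase $n$ by one and go to Step 1.

---

Up to a constant factor, $\delta_0^{-2}$ is the step size of [11].

**Theorem 8** *The sequence $\{x_n\}$ generated by Algorithm 2 converges strongly to the solution $x^*$ of (3). Moreover, let $L$ be a profile that bounds the norms in some order, and put*

$$B=\max\{\|x_0-x^*\|,\ 2\omega\gamma\|Fx^*\|\},\qquad R=2\sqrt\omega\,B .$$

*For every $\varepsilon>0$, an iterate with $c(x_n)\le\eta_n$ and $\operatorname{res}_{\eta_n}(x_n)\le\varepsilon$ is reached within*

$$600J^{5/2}\big(N+W(a)+Nh(a)\big)$$

*evaluations, where $a=LR/\varepsilon$.*

*Proof* By (4), $\langle\sum_iA_i^*y_i,x_0-x^*\rangle\ge Y^2$. Hence, if $Y>0$,

$$0<Y/B\le\delta_0\le\Big(\sum_kL_k^2\Big)^{1/2}\le2W(L).\tag{12}$$

In particular, the algorithm is well defined.

**Step 1. The sequence is bounded and the residuals tend to zero.** Write $G=I-\gamma F$ and $e_n=\|x_n-x^*\|$. Since $x^*-Gx^*=\gamma Fx^*$, Lemma 1 gives

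$$2\langle x_n-Gx_{n-1},x_n-x^*\rangle\ge e_n^2-\rho^2e_{n-1}^2+2\gamma\langle Fx^*,x_n-x^*\rangle .$$

Insert this in (8) and use $1+\omega\rho^2=\omega-1$. We obtain

$$\delta_n^{-2}\operatorname{res}_{\eta_n}(x_n)^2+\omega e_n^2\le(\omega-1)e_{n-1}^2+2\omega\gamma\langle Fx^*,x^*-x_n\rangle.\tag{13}$$

The last term is at most $Be_n$. If $e_{n-1}\le B<e_n$, the right side of (13) would be less than $\omega e_n^2$, which is impossible. So $e_n\le B$ for all $n$, and (13) gives

$$\operatorname{res}_{\eta_n}(x_n)\le\sqrt\omega\,B\,\delta_n\qquad(n\ge1).\tag{14}$$

**Step 2. Strong convergence.** By (14), there are points $w_{i,n}$ with $q_i(w_{i,n})\le\eta_n$ and $A_ix_n-w_{i,n}\to0$. Also $c(x_n)\le\eta_n$. By weak lower semicontinuity, every weak cluster point of $\{x_n\}$ lies in $\Gamma$. Hence (3) gives $\limsup_n\langle Fx^*,x^*-x_n\rangle\le0$. With $E=\limsup_ne_n^2$, inequality (13) now yields $\omega E\le(\omega-1)E$, so $E=0$.

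**Step 3. The cost.** If $Y\le\varepsilon$, then $x_0$ has the required properties. Otherwise $\delta_0>\varepsilon/B$ by (12). Let $n\ge1$ be the first index with $\sqrt\omega B\delta_n\le\varepsilon$. Then $\delta_n>\varepsilon/R$, and $x_n$ has the required properties by (14).

For $1\le s\le n$, put $W_s=W(L/\delta_s)$ and $h_s=h(L/\delta_s)$. Then $\sum_sW_s\le2W(a)$ and $h_s\le h(a)$. By (12), $W_s\ge2^{s-1}$. For $s>2J$ this implies $N+Nh_s\le2N^2\le2W_s$. Thus

$$\sum_{s=1}^n(N+W_s+Nh_s)\le2J\big(N+Nh(a)\big)+6W(a).$$

Multiply by $96J^{3/2}$ and add the $2N$ evaluations of Step 0. □

**Remark 1**

- Take $F=I-u$ and $\gamma=1$, and let $x_0$ be an $\eta_0$-projection of $u$ onto $C$. Then $x_n\to P_\Gamma u$ and $R\le12\operatorname{dist}(u,\Gamma)$. In this case the algorithm uses no constant of the problem at all.
- The bounds on evaluations do not depend on the tolerances. The number of $\eta$-projections obeys bounds of the same order. The number of half-space steps inside them grows as $\eta\to0$, and we make no optimality claim for it.

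### 3.3 Lower bounds and the price of unknown norms

We use the chain construction and the division into rounds of Woodworth and Srebro [18], adapted to products with $A_i$ and $A_i^*$. To obtain the term $Nh$, we give each link of the chain to a fresh group of operators that have so far behaved like zero.

Consider a deterministic algorithm that makes fewer than $m\ell$ evaluations. Add dummy evaluations so that there are exactly $m\ell-1$, and regard the output as one more query vector. Divide these queries into $m$ consecutive *rounds* of length $\ell$.

**Lemma 9** *Suppose that, after the first $\ell-1$ evaluations of each round $t$, a rule chooses numbers $\theta_{1,t},\dots,\theta_{N,t}\ge0$ such that $\sum_i\theta_{i,t}^2\ge E$, and $\theta_{i,t}=0$ for every output $i$ used in those evaluations. Then there is a problem (1) with*

$$\operatorname{dist}(0,\Gamma)\le R,\qquad\|A_i\|\le2\max_t\theta_{i,t},$$

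*on which the output $x$ of the algorithm satisfies $x\notin C$ or $\operatorname{res}(x)^2\ge ER^2/(2m^2)$.*

*Proof* Let $H=H_1=\dots=H_N$ have dimension at least $m\ell+m+1$. Fix a unit vector $v_0$, and put

$$\beta=R/\sqrt{m+1},\qquad C=\{x:\langle v_0,x\rangle=\beta\},\qquad Q_i=\{0\}.$$

We construct orthonormal systems $v_0,\dots,v_m$ and $u_1,\dots,u_m$, and set

$$A_ix=\sum_{t=1}^m\theta_{i,t}\langle v_{t-1}-v_t,x\rangle u_t.\tag{15}$$

Answer the first $\ell-1$ queries of round $s$ using only the terms $t<s$ of (15). When the last query of the round is announced, choose $u_s$ and $v_s$ orthogonal to all query vectors so far, this one included. Answer it using the terms $t\le s$.

These answers agree with the final operators. Indeed, a query of round $s$ is orthogonal to $v_{t-1}$, $v_t$ and $u_t$ for every $t>s$. For the first $\ell-1$ queries of the round, the term $t=s$ has coefficient zero.

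The norm bound is clear from (15). The point $\beta\sum_{t=0}^mv_t$ lies in $\Gamma$ and has norm $R$. The output $x$ is orthogonal to $v_m$. If $x\in C$, the Cauchy–Schwarz inequality therefore gives

$$\operatorname{res}(x)^2\ge E\sum_{t=1}^m\langle v_{t-1}-v_t,x\rangle^2\ge\frac{E\beta^2}{m}\ge\frac{ER^2}{2m^2}.\qquad\square$$

**Theorem 10** *For every profile $L$ and all $R,\varepsilon>0$, put $a=LR/\varepsilon$, $W=W(a)$ and $h=h(a)$. Then the deterministic costs of Definition 6 satisfy*

$$\tfrac18W-N\ \le\ K\ \le\ 9J^{3/2}(N+W),\tag{16}$$

$$\tfrac18\max\{W,Nh\}-N\ \le\ K^*\ \le\ 96J^{3/2}(N+W+Nh).\tag{17}$$

*Proof* The upper bounds follow from Theorem 7 with $x^0=0$, $\omega=\eta=0$ and $\delta=\varepsilon/R$. Since $K^*\ge K$, two lower bounds remain.

**Step 1. The term $W$.** Fix $k$ with $a_k>0$. Put $\ell=\lceil k/2\rceil$, and let $m$ be the largest integer less than $\sqrt k\,a_k/4$. Suppose that $m\ge1$.

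In round $t$, put $\theta_{i,t}=L_k/2$ for each $i\le k$ that is not used in the first $\ell-1$ evaluations, and put $\theta_{i,t}=0$ otherwise. Lemma 9 applies with $E=kL_k^2/8$. The resulting problem lies in $\mathcal P$, and

$$\frac{ER^2}{2m^2}=\frac{ka_k^2\varepsilon^2}{16m^2}>\varepsilon^2 .$$

Hence $K\ge m\ell$, which is also true for $m=0$. It follows that $K\ge k^{3/2}a_k/8-N$. Now maximize over $k$.

**Step 2. The term $Nh$.** Put $\ell=\lceil N/2\rceil$ and $m=\lfloor h/4\rfloor$. Again we may suppose that $m\ge1$.

Give the index $k$ the mass $\min\{a_k^2,h^2\}$. The masses are nonincreasing and sum to $h^3$. So the indices $1,\dots,\ell$ carry mass at least $h^3/2\ge2mh^2$. Collect these indices one at a time, closing a group as soon as its mass reaches $h^2$. Every closed group has mass less than $2h^2$. We thus obtain disjoint groups $G_1,\dots,G_m\subset\{1,\dots,\ell\}$ with

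$$\sum_{k\in G_t}a_k^2\ge h^2\qquad(t=1,\dots,m).$$

In round $t$, assign the indices of $G_t$ to distinct outputs that have received no index before and are not used in the first $\ell-1$ evaluations of the round. This is possible because at most $\ell$ indices are assigned in all, and $(\ell-1)+\ell\le N$. Put $\theta_{i,t}=L_k/2$ if output $i$ receives the index $k\in G_t$, and $\theta_{i,t}=0$ otherwise.

An output with index $k$ then has norm at most $L_k$, and an output without an index has the zero operator. So the problem of Lemma 9 lies in $\mathcal P^*$. We may take $E=h^2\varepsilon^2/(4R^2)$, which gives $ER^2/(2m^2)\ge2\varepsilon^2$. Therefore $K^*\ge m\ell\ge Nh/8-N$. □

Computing one residual already takes $N$ evaluations, so we add $N$ to both costs before comparing them.

**Corollary 11** *There are absolute constants $c_1,c_2>0$ such that, for every $N$,*

$$c_1J^{-3/2}N^{2/5}\le\sup_{L,R,\varepsilon}\frac{N+K^*}{N+K}\le c_2J^{3/2}N^{2/5}.$$

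*If $W\ge N^{5/3}$, the ratio is at most $c_2J^{3/2}$.*

*Proof* By (16), $N+W\le9(N+K)$. By Lemma 5,

$$Nh\le2NW^{2/5}\le2N^{2/5}(N+W),$$

and $Nh\le2W$ if $W\ge N^{5/3}$. Both upper bounds now follow from (17).

For the lower bound, take $a_k=Nk^{-3/2}$, so that $W=N$. For $m=\lfloor N^{2/5}\rfloor$ we have $a_m\ge m$, and (5) gives $h\ge m$. Hence $N+K^*\ge Nm/8$, while $N+K\le19J^{3/2}N$. □

### 3.4 Inconsistent problems and sums of smooth convex functions

The selection rule does not depend on linearity or on consistency. Let $f=\sum_{i=1}^Nf_i$, where each $f_i:H\to\mathbb R$ is convex with Lipschitz gradient. An *oracle call* returns $f_i(x)$ and $\nabla f_i(x)$ for one $i$ and one $x\in C$. The least-squares form of (1) is the case

$$f_i(x)=\tfrac12\operatorname{dist}^2(A_ix,Q_i),\qquad\nabla f_i=A_i^*(I-P_{Q_i})A_i,\tag{18}$$

in which $\nabla f_i$ is $\|A_i\|^2$-Lipschitz. We replace the primal–dual step by an accelerated gradient step of Nesterov's type [14].

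---

**Algorithm 3** Self-adaptive algorithm for minimizing $f$ over $C$

Run Algorithm 1 from $x^0\in C$, with the following changes.

**Step 1.** Take $\lambda=\delta^2T^2/(4J)$. Replace the variables $r_i$ by a single variable $x$, initially $x^0$, which is saved and restored in the same way.

**Step 2.** Attach the interval $[t-1,t]$ to the $t$-th call of Block$(0)$. Attach the two halves of the interval of any call, in order, to its two inner calls. A call at level $j$ with interval $[s,s']$ has weight $\Delta_j=s'^2-s^2$. The output is the final $x$.

**Block$(J)$** returns

$$z=\arg\min_{v\in C}\sum_{l<J}\Big(\langle g_l,v\rangle+\frac{2\lambda}{\Delta_l}\|v-p_l\|^2\Big)$$

and replaces $x$ by $(s^2x+\Delta_Jz)/s'^2$.

**Block$(j)$**, $j<J$. In (B1), put $y=(s^2x+\Delta_jp_j)/s'^2$ and $g_j=\sum_{i\in S_j}\nabla f_i(y)$. In (B2), let $z$ be the mean of the two returned points with the weights of their calls. Let $x^+$ be the value of $x$ after these calls, and put $d=x^+-y$. In (6) and (7), replace $\|A_id\|^2$ by

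$$D_i=2\big(f_i(x^+)-f_i(y)-\langle\nabla f_i(y),d\rangle\big).$$

On acceptance, set $p_j=z$ and return $z$.

---

**Theorem 12** *Let $L$ be a profile such that the numbers $L_k^2$ bound the Lipschitz constants of the $\nabla f_i$ in some order. Put $W=W(L/\delta)$ and $h=h(L/\delta)$. After at most $192J^{3/2}(N+W+Nh)$ oracle calls, Algorithm 3 returns $x\in C$ with*

$$f(x)\le f(x^*)+\tfrac12\delta^2\|x^0-x^*\|^2\quad\text{for all }x^*\in C.$$

*If the bounds and their assignment are known, $18J^{3/2}(N+W)$ calls suffice. In the case (18), the same bounds hold for the number of evaluations, whether or not $\Gamma$ is empty.*

*Proof* The number $D_i$ is at most $\|d\|^2$ times the Lipschitz constant of $\nabla f_i$. An attempt uses $2|S_j|$ oracle calls of its own, or $3|S_j|$ evaluations in the case (18). So Steps 3–5 of the proof of Theorem 7 apply with $\delta/2$ in place of $\delta$, and Lemma 5 gives the stated costs.

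Fix $x^*\in C$. At time $s$, put

$$V_j=s^2\sum_{i\in I_j}\big(f_i(x)-f_i(x^*)\big)+2\lambda\sum_{j\le l<J}\|p_l-x^*\|^2,$$

$$\Psi_j(z)=\sum_{l<j}\Big\langle g_l+\frac{4\lambda}{\Delta_l}(z-p_l),\,z-x^*\Big\rangle .$$

We claim that a call of Block$(j)$ that returns $z$ satisfies

$$s'^2x^+=s^2x+\Delta_jz,\qquad V_j^+-V_j+\Delta_j\Psi_j(z)\le0.\tag{19}$$

For $j=J$, these are the update of $x$ and the optimality condition for $z$.

For $j<J$, add (19) for the two inner calls of the accepted attempt. Their weights sum to $\Delta_j$. This gives the first relation and, by convexity,

$$V_{j+1}^+-V_{j+1}+\Delta_j\Psi_j(z)+\Delta_j\langle g_j,z-x^*\rangle+2\lambda\big(\|z-x^*\|^2-\|p_j-x^*\|^2+\|z-p_j\|^2\big)\le0 .$$

For $i\in S_j$, the linearization of $f_i$ at $y$ lies below $f_i$ at $x$ and at $x^*$. Hence

$$s'^2f_i(x^+)\le s^2f_i(x)+\Delta_jf_i(x^*)+\Delta_j\langle\nabla f_i(y),z-x^*\rangle+\tfrac12s'^2D_i .$$

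Finally, $d=\Delta_j(z-p_j)/s'^2$ and $\Delta_j\le2^{1-j}s'$. The acceptance test therefore gives

$$\tfrac12s'^2\sum_{i\in S_j}D_i\le2\lambda\|z-p_j\|^2 .$$

The last three inequalities together prove (19). Summing (19) over the calls of Block$(0)$ yields $T^2(f(x)-f(x^*))\le2\lambda J\|x^0-x^*\|^2$, which is the assertion. □

One oracle call for (18) can be simulated by two evaluations. So the lower bounds of Theorem 10, halved, hold for deterministic algorithms in this model too. Here randomization does not close the gap, as we show with a randomly ordered chain of the kind used by Carmon et al. [5].

**Proposition 13** *Let $a=LR/\varepsilon$, and suppose that $k\le N/2$ and $a_k\ge6k$. Consider a randomized algorithm that accesses the operators only through at most $Nk/32$ oracle calls for (18). On some problem in $\mathcal P^*$, of dimension polynomial in $N$, it fails to find an $\varepsilon$-solution with probability at least $1/2$.*

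*Proof* Fix a unit vector $v_0\in H=\mathbb R^\nu$ and extend it to a uniformly random orthonormal system $v_0,\dots,v_k$. Let $\pi:\{1,\dots,k\}\to\{1,\dots,N\}$ be an independent uniformly random injection. Put $\beta=R/\sqrt{k+1}$, $\sigma=\beta/(8k)$, and

$$C=\{x:\|x\|\le R,\ \langle v_0,x\rangle=\beta\},\qquad Q_i=[-L_k\sigma,L_k\sigma],\qquad A_{\pi(t)}x=\tfrac12L_k\langle v_{t-1}-v_t,x\rangle .$$

The other operators are zero. This problem lies in $\mathcal P^*$, since $\beta\sum_tv_t\in\Gamma$. If $x\in C$ and $|\langle v_k,x\rangle|\le\sigma$, then

$$\operatorname{res}(x)\ge\frac{\frac12L_k(\beta-\sigma)-kL_k\sigma}{\sqrt k}\ge\frac{L_k\beta}{4\sqrt k}>\varepsilon.\tag{20}$$

Let $z_1,\dots,z_n$ be the query points, where $n=\lfloor Nk/32\rfloor$, and let $z_{n+1}$ be the output. We may assume that $z_{n+1}\in C$. Put $\tau_0=0$. Let $\tau_t$ be the time of the first call to $\pi(t)$ after $\tau_{t-1}$, or $n+1$ if there is none. Consider the modified run in which calls to $\pi(t)$ before time $\tau_t$ are answered by zero.

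In this run, the points $z_s$ with $s\le\tau_t$ are determined by $\pi$, $v_0,\dots,v_{t-1}$ and the random seed. Suppose that $\nu\ge k+6k(n+1)R^2/\sigma^2$. By Chebyshev's inequality, with probability at least $5/6$,

$$|\langle v_t,z_s\rangle|\le\sigma\quad\text{for all }t\ge1\text{ and }s\le\tau_t.\tag{21}$$

A call to $\pi(t)$ at a time $s<\tau_t$ has $s\le\tau_{t-1}$. Under (21) its true answer is zero, so the modified run is the true run.

In the modified run, given $\pi(1),\dots,\pi(t-1)$, the index $\pi(t)$ is uniform among at least $N/2$ values, and it does not influence the answers before $\tau_t$. So the event that $\tau_t\le n$ and $\tau_t-\tau_{t-1}\le N/8$ has probability at most $1/4$. If $\tau_k\le n$, at least $3k/4$ of these events occur. By Markov's inequality, this has probability at most $1/3$.

Thus, with probability at least $1/2$, both (21) and $\tau_k=n+1$ hold, and the output fails by (20). Averaging over the random problem gives a fixed problem with this property. □

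For $N\ge2$ and the profile $a_k=6Nk^{-3/2}$, Proposition 13 applies with $k=\lfloor N^{2/5}\rfloor$. Randomized self-adaptive methods in this model then need $\Omega(N^{7/5})$ calls, whereas a deterministic method with known norms needs only $O(NJ^{3/2})$.

## 4 Examples

We evaluate the bounds for three profiles, each with a parameter $s\ge1$. The entries of Table 1 are worst-case orders derived from the theorems, with logarithms omitted. They are not measurements.

**Table 1** Evaluations needed for an $\varepsilon$-solution

| Profile | Accelerated gradient bound | Optimal, norms known | Optimal, norms unknown |
|---|---|---|---|
| $a_k=s$ | $N^{3/2}s$ | $N^{3/2}s$ | $N^{3/2}s$ |
| $a_1=s$, $a_k=N^{-1/2}$ for $k\ge2$ | $Ns$ | $N+s$ | $N+s$ |
| $a_k=sk^{-3/2}$ | $Ns$ | $N+s$ | $Ns^{2/5}+s$ |

The last two columns give the orders of $N+K$ and $N+K^*$.

**Example 1.** For equal norm bounds, $\mathcal P=\mathcal P^*$ and $W=N^{3/2}s$. No deterministic selection rule improves on processing all output sets at each step, in agreement with [18].

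**Example 2.** For one dominant operator, $W\le\max\{s,N\}$ and $h<2$. By (16) with one output, the dominant operator must be evaluated at least $s/8-1$ times in the worst case. A method that evaluates all operators about equally often, as (2) does, therefore needs order $Ns$ evaluations for large $s$. For $s\ge N$, Algorithm 1 saves a factor of order $N$, up to logarithms, without being told which operator dominates.

**Example 3.** For $a_k=sk^{-3/2}$ we have $W=s$ and $\lfloor\min\{N,s^{2/5}\}\rfloor\le h\le2s^{2/5}$. At $s=N$, the three costs are $N^2$, $N$ and $N^{7/5}$. Selection gives a polynomial gain without the norms, and a further polynomial gain is possible only with them.

## 5 Conclusions

Up to logarithmic factors in $N$ and an additive $N$, we have determined the deterministic number of operator evaluations needed for the SFPMOS, for every profile of norms, with and without knowledge of the norms. Self-adaptivity adds the term $Nh$. This term is harmless for equal norms and at high accuracy, but it can multiply the cost by $N^{2/5}$. The bounds are compatible with half-space relaxations and with strong convergence to the solution of (3).

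The exact logarithmic factors remain open. Theorem 10 does not cover randomized algorithms with direct access to $A_i$ and $A_i^*$. In $\mathbb R^\nu$, such algorithms can estimate all the norms within a constant factor using $O(N\log(N\nu))$ evaluations [9], so their cost behaves differently. It would be interesting to determine it in infinite dimension.
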